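\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\GD}{\mathcal{I}^i_{\mathrm{GD}}}
\newcommand{\IQh}{\mathcal{I}^i_{\widehat{Q}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\tvar}{\mathbf{tVar}}

\title{Structured Cooperative Multi-Agent Policy Gradients:\\ a Performance Difference Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of cooperating agents, the policy gradient of one agent can be computed from the action value functions of only those agents that it influences. Syed and Bai established this for general state, observation and reward couplings, with separate derivations for deterministic and stochastic policies. We give one short, self-contained proof of both cases. We compare the returns of two policies by a telescoping sum, cancel the agents that are not influenced, and pass to the limit once. No value function is differentiated with respect to the policy parameters. The same cancellation gives an exact formula for the variance gap between the centralized and the partially decentralized gradient estimators. The formula proves the lower bound of Syed and Bai for rewards of one sign. It also shows that their upper bound is false as stated, and we supply the missing term.
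\end{abstract}

\section{Introduction}
A centralized critic in multi-agent reinforcement learning (MARL) takes the states and actions of all the agents as its input, which becomes costly in a large network. When the couplings between agents are known, much of this input can be discarded without error. Syed and Bai~\cite{SB} identify a \textit{value dependency set} that determines each local action value function (their Theorem~3.2) and deduce a decomposition of the gradient (Theorem~3.6). These lead to their main result, a multi-agent policy gradient theorem (Theorem~3.7), which justifies \textit{partially decentralized training and decentralized execution} (P-DTDE). They then compare the variance of the resulting estimator with that of \textit{centralized training and decentralized execution} (CTDE) in their Theorem~4.2.

Their proof of the policy gradient theorem differentiates the Bellman equation, applies the gradient decomposition, unrolls the resulting recursion through multi-step visitation probabilities, and reorders the infinite series of integrals. This is done once for deterministic policies and again for stochastic ones. Shorter arguments for related statements~\cite{SBlqr,LT,SVG} start from a classical policy gradient theorem, which contains this work, and each treats one kind of policy. We start from a finite change of policy, for which the performance difference identity of Kakade and Langford~\cite{KL} is exact, and we include the short proof of that identity.

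\medskip\noindent
\textbf{Contributions.}
\begin{itemize}
\item We obtain the value dependency and gradient decomposition theorems of~\cite{SB} from one backward induction, with time-varying couplings allowed.
\item We prove both parts of the policy gradient theorem by one argument, whose only limiting step is an application of dominated convergence. It uses no classical policy gradient theorem, no gradient decomposition and no recursion for gradients. Differentiability of the objective is part of the conclusion.
\item We compute the variance gap exactly, give counterexamples to~\cite[Theorem~4.2]{SB} as stated, and prove a corrected version.
\end{itemize}

\noindent
\textbf{Outline.} Section~\ref{sec:form} fixes the model. Section~\ref{sec:main} states the value dependency and policy gradient theorems, Section~\ref{sec:var} treats the variance, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:rel} discusses earlier work, and Appendices~\ref{app:loc}--\ref{app:var} contain the proofs. The complete proof of the main theorem consists of Appendices~\ref{app:loc} and~\ref{app:pg}.

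\section{Problem formulation}\label{sec:form}
We use the cooperative game of~\cite{SB}. Each agent $j\in\V=\{1,\dots,N\}$ has a state $s_j$ and an action $a_j$, discrete or continuous. It also has state, observation and reward index sets $\I^j_S,\I^j_O,\I^j_R\subseteq\V$, each of which contains $j$. The game starts from $s(0)\sim\mathcal D$, and each step proceeds as follows.
\begin{itemize}
\item[-] Given $s$, the actions are drawn independently, with $a_j\sim\pi_{\theta_j}(\cdot\mid o_j)$ and $o_j=s_{\I^j_O}$. A deterministic policy is a point mass at $\pi_{\theta_j}(o_j)$.
\item[-] Agent $j$ earns $r_j(s_{\I^j_R},a_{\I^j_R})$. We write $r_j(t)$ for its reward at time $t$.
\item[-] Given $(s,a)$, the next states are drawn independently, with $s_j'\sim\mathcal P_j(\cdot\mid s_{\I^j_S},a_{\I^j_S})$.
\end{itemize}
These rules are the factorization encoded by the Bayesian network of~\cite{SB}.

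Let $\gamma\in[0,1]$. The local values $V_j(s)$ and $Q_j(s,a)$ are the expectations of $\sum_{t\ge0}\gamma^tr_j(t)$ when the game starts from $s$ and from $(s,a)$. So that they are defined, we assume that $\E\sum_t\gamma^t|r_j(t)|$ is finite for these initial conditions and for $\mathcal D$, under every policy considered. The global action value and the objective are $Q=\sum_jQ_j$ and $J(\theta)=\sum_j\E V_j(s(0))$. Conditioning on the first step gives the Bellman equations
\begin{align}
Q_j(s,a)&=r_j(s_{\I^j_R},a_{\I^j_R})+\gamma\,\E[V_j(s')\mid s,a],\label{eq:BQ}\\
V_j(s)&=\E_{a\sim\pi_\theta(\cdot\mid s)}Q_j(s,a),\qquad \pi_\theta=\textstyle\prod_k\pi_{\theta_k}.\label{eq:BV}
\end{align}
The discounted occupancy measure is $d^\pi=\sum_{t\ge0}\gamma^t\Pr(s(t)\in\cdot\,)$, and we write
\[
\E_{d^\pi}[F]=\sum_{t\ge0}\gamma^t\,\E F(s(t),a(t))=\int d^\pi(ds)\int\pi_\theta(da\mid s)\,F(s,a).
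\]
We leave $d^\pi$ unnormalized, which makes the gradient formulas exact. The proof in~\cite{SB} normalizes it and suppresses the resulting constant, equal to $1/(1-\gamma)$ when $\gamma<1$.

\section{Value dependency and policy gradient theorem}\label{sec:main}
\subsection{Dependence of the action value functions}
First consider a finite horizon $T$ and index sets that may vary in time, with $\I^k_S(t+1)$ governing the step from $t$ to $t+1$. Starting from $U^{T+1}_j=\emptyset$, put
\begin{equation}\label{eq:sets}
W^t_j=\I^j_R(t)\cup\bigcup_{k\in U^{t+1}_j}\I^k_S(t+1),\qquad
U^t_j=\bigcup_{k\in W^t_j}\I^k_O(t).
\end{equation}
The $U^t_j$ are the reachability sets of~\cite{SB}. Every agent lies in its own index sets, so $U^{t+1}_j\subseteq W^t_j\subseteq U^t_j$. The \textit{value dependency set} $\I^j_Q(t)=U^t_j\cup\dots\cup U^T_j$ is therefore just $U^t_j$.

For the time-invariant, infinite-horizon game of Section~\ref{sec:form}, $\I^j_Q$ is the union of the sets $U^0_j$ over all horizons $T$. Increasing $T$ by one applies~\eqref{eq:sets} once more, so
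\begin{equation}\label{eq:closed}
k\in\I^j_Q\quad\Longrightarrow\quad\I^k_O\subseteq\I^j_Q .
\end{equation}
Following~\cite{SB}, and suppressing $t$ when the horizon is finite, define
\[
\GD=\{j: i\in\I^j_Q\},\qquad \IQh=\bigcup_{j\in\GD}\I^j_Q,\qquad \Qh_i=\sum_{j\in\GD}Q_j .
\]
Since $j\in\I^j_Q$ for every $j$, we have $i\in\GD\subseteq\IQh$. Let $\hat s_i$ and $\hat a_i$ be the states and actions of the agents in $\IQh$, and let $\hat\pi_i$ be the product of their policies. The next statement contains Theorems~3.2 and~3.6 of~\cite{SB}.

\begin{thm}[Value dependency]\label{thm:loc}
For a finite or infinite horizon, $Q_j$ is a function of $(s_k,a_k,\theta_k)_{k\in\I^j_Q}$ alone. In particular, $Q-\Qh_i$ involves neither $a_i$ nor $\theta_i$, and $\nabla_{\theta_i}Q=\nabla_{\theta_i}\Qh_i$ whenever either side exists.
\end{thm}
\begin{proof} See Appendix~\ref{app:loc}. \end{proof}

\subsection{The multi-agent policy gradient theorem}
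Return to the game of Section~\ref{sec:form}, and fix $\theta$ and an agent $i$. Let $\xi$ and $\eta$ range over a small open ball centered at $\theta_i$. A superscript $\xi$ marks a value computed with $\xi$ in place of $\theta_i$. The measure $d^\pi$ always refers to $\theta$. We let the critic use $\xi$ and the actor use $\eta$, and define a function $f$ and a measure $m$ in two cases.
\begin{enumerate}[(a)]
\item If agent $i$ is deterministic, with actions in a Euclidean space, then
\[
f(\xi,\eta)=\Qh^\xi_i\big(s,\pi_\eta(o_i),a_{-i}\big),\qquad dm=d^\pi(ds)\,\pi_{-i}(da_{-i}\mid s).
\]
\item If agent $i$ is stochastic, with a density relative to Lebesgue or counting measure $da_i$, then
\[
f(\xi,\eta)=\Qh^\xi_i(s,a)\,\pi_\eta(a_i\mid o_i),\qquad dm=d^\pi(ds)\,\pi_{-i}(da_{-i}\mid s)\,da_i.
\]
\end{enumerate}
Here $\pi_{-i}$ is the joint policy of the other agents, each of which may be of either kind.

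In~\cite{SB}, regularity enters during the proof: the state space is taken to be compact, and the policies, transitions and values smooth enough to exchange derivatives with integrals. We state what we use explicitly.

\begin{assume}\label{as:reg}
\begin{enumerate}[(i)]
\item Each $V^\xi_j$ is $d^\pi$-integrable.
\item The policy $\pi_\eta$ is continuously differentiable in $\eta$. In case (a), $\nabla_{a_i}\Qh^\xi_i$ exists and is continuous in $(\xi,a_i)$. In case (b), $\Qh^\xi_i$ is continuous in $\xi$.
\item $\|\nabla_\eta f(\xi,\eta)\|$ is bounded by an $m$-integrable function that does not depend on $(\xi,\eta)$.
\end{enumerate}
\end{assume}

Conditions (i) and (iii) are automatic if $\gamma<1$, the spaces are compact, and the rewards and the functions in (ii) are continuous in all their arguments. The assumption itself requires neither compactness nor bounded rewards. Remark~\ref{rem:check} shows how to check it from the model alone.

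\begin{thm}[Multi-agent policy gradient theorem, {\cite[Theorem~3.7]{SB}}]\label{thm:pg}
Under Assumption~\ref{as:reg}, $J$ is differentiable with respect to $\theta_i$ at $\theta$.
\begin{enumerate}[(a)]
\item For a deterministic policy $\pi_{\theta_i}$,
\[
\nabla_{\theta_i}J(\theta)=\E_{\hat s_i\sim d^\pi,\ \hat a_i\sim\hat\pi_i}\Big[\nabla_{\theta_i}\pi_{\theta_i}(o_i)\,\nabla_{a_i}\Qh_i(\hat s_i,\hat a_i)\big|_{a_i=\pi_{\theta_i}(o_i)}\Big].
\]
\item For a stochastic policy $\pi_{\theta_i}$,
\[
\nabla_{\theta_i}J(\theta)=\E_{\hat s_i\sim d^\pi,\ \hat a_i\sim\hat\pi_i}\Big[\Qh_i(\hat s_i,\hat a_i)\,\nabla_{\theta_i}\ln\pi_{\theta_i}(a_i\mid o_i)\Big].
\]
\end{enumerate}
\end{thm}

When all the policies are deterministic, the average over $\hat a_i$ in (a) is evaluation at a point. The proof, given in Appendix~\ref{app:pg}, rests on the exact identity
\begin{equation}\label{eq:key}
J^\xi-J=\int\big[f(\xi,\xi)-f(\xi,\theta_i)\big]\,dm .
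\end{equation}
The two terms on the right have the same critic, and $m$ does not depend on $\xi$. This is why only the actor's parameter has to be differentiated.

\section{Variance analysis}\label{sec:var}
We work in the setting used for~\cite[Theorem~4.2]{SB} and its proof. In this section $\E$ is an ordinary expectation, with $s\sim(1-\gamma)d^\pi$ and $a\sim\pi_\theta(\cdot\mid s)$.

\begin{assume}\label{as:var}
The rewards are bounded and $\gamma<1$. The score $\g=\nabla_{\theta_i}\ln\pi_{\theta_i}(a_i\mid o_i)$ is square integrable, and $\int\pi_{\theta_i}(a_i\mid o_i)\,da_i=1$ may be differentiated under the integral. The critic errors $\delta_Q,\delta_{\Qh}$ are independent of $(s,a)$, with mean zero and variances $\sigma_Q^2,\sigma_{\Qh}^2$.
\end{assume}

The CTDE and P-DTDE estimators are $\g_C=(Q-\delta_Q)\g$ and $\g_Q=(\Qh_i-\delta_{\Qh})\g$. With $\tvar[X]=\E\|X\|^2-\|\E X\|^2$, their variance gap, net of the critic errors, is
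\[
\Delta_i=\tvar[\g_C]-\tvar[\g_Q]-(\sigma_Q^2-\sigma_{\Qh}^2)\,\E\|\g\|^2 .
\]
Put $K=\V\setminus\IQh$, $M_i=\sup\|\g\|$, $N_i=\inf\|\g\|$ and $\epsilon_j=\sup|Q-\E_{a_j}Q|$, with the extrema taken over $(s,a)$. In this notation,~\cite[Theorem~4.2]{SB} asserts that
\begin{equation}\label{eq:claim}
N_i^2\,\E\Big[\Big(\sum_{j\in K}Q_j\Big)^2\Big]\ \le\ \Delta_i\ \le\ M_i^2\sum_{j\in K}\epsilon_j^2 .
\end{equation}

\begin{thm}\label{thm:var}
Let $\bar Q_i=Q-\Qh_i$ and $\widetilde Q_i=\E_{a_K}Q$. Under Assumption~\ref{as:var}:
\begin{enumerate}[(a)]
\item $\Delta_i=\E\big[(Q^2-\Qh_i^2)\|\g\|^2\big]=\E\big[(\bar Q_i^2+2\bar Q_i\Qh_i)\|\g\|^2\big]$.
\item If the rewards are all nonpositive or all nonnegative, the lower bound in~\eqref{eq:claim} holds. If also $\sigma^2_Q\ge\sigma^2_{\Qh}$, then $\tvar[\g_Q]\le\tvar[\g_C]$.
\item $\Delta_i\le M_i^2\sum_{j\in K}\epsilon_j^2+\E\big[(\widetilde Q_i^2-\Qh_i^2)\|\g\|^2\big]$.
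\item The upper bound in~\eqref{eq:claim} can fail even for negative rewards. The lower bound can fail for rewards of mixed sign.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

Syed and Bai assume negative rewards when they construct their network~\cite[Section~3.1]{SB}, although their variance theorem does not repeat this condition. Part (b) thus proves their variance reduction claim under their own convention. The discrepancy in the upper bound comes from the step in~\cite[Appendix~G]{SB} that identifies $\Qh_i$ with $\widetilde Q_i$. The two differ by $\E_{a_K}\bar Q_i$, which need not vanish. Whenever it does vanish, (c) is exactly their upper bound.

\section{Conclusions}\label{sec:conc}
The P-DTDE policy gradient theorem follows from a backward induction, a telescoping sum and one passage to the limit, for deterministic and stochastic policies alike. The couplings enter through a single fact: the discarded action values do not involve the action of agent $i$. This fact also determines the variance gap. It does not determine the sign of the gap, because the discarded values may act as a useful baseline when the rewards have mixed signs.

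\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Related work}\label{app:rel}
\textbf{Structured policy gradients.} Tracking the variables of a function through a factored transition is the back-projection idea of Koller and Parr~\cite{KP}. Appendix~\ref{app:loc} applies it to the sets of~\cite{SB} and carries the policy parameters along. Jing et al.~\cite[Lemma~1]{Jing} show that unreachable agents do not contribute to the gradient of the objective. For linear quadratic problems,~\cite{SBlqr} combines value dependency with a cited deterministic policy gradient theorem. Spooner et al.~\cite{SVG} remove irrelevant terms from the stochastic policy gradient as a baseline. Le and Ta~\cite[Proposition~4.1]{LT} also start from the stochastic theorem, and obtain a finer, state-dependent pruning that we do not treat. Our proof removes the irrelevant agents before any gradient formula is available.

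\medskip\noindent
\textbf{Policy gradient theorems.} The classical discounted theorems~\cite{Sutton,Silver} are proved by unrolling the differentiated Bellman equation. Ciosek and Whiteson~\cite[Theorem~1]{CW} unify them in a formula that is a differentiated counterpart of~\eqref{eq:pdl} below. All three work with derivatives of the values in the policy parameters, whereas we need only continuity in those parameters.

\medskip\noindent
\textbf{Performance differences.} Identity~\eqref{eq:pdl} is that of~\cite{KL}, and its form for a change by one player is standard in Markov games~\cite{Ding}. Deriving gradients from such identities is also an established method; see~\cite{Cao} and, in continuous time,~\cite{CGZ}. What we add is the local form~\eqref{eq:key} and its use to prove both cases of the theorem of~\cite{SB} at once.

\medskip\noindent
\textbf{Variance of gradient estimators.} Theorem~\ref{thm:var}(a) is the usual baseline computation. The cross term, and the use of a sign condition to control it, appear in~\cite[Proposition~2 and Corollary~4.1]{SVG}. The first term in Theorem~\ref{thm:var}(c) is obtained as in Kuba et al.~\cite[Lemma~3 and Theorem~1]{Kuba}, by an inequality of Efron--Stein type~\cite{ES}. Their decentralized critic is a conditional expectation of $Q$, like $\widetilde Q_i$, so no extra term arises in their setting.

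\section{Proof of Theorem~\ref{thm:loc}}\label{app:loc}
\begin{proof}
Call a function \textit{$B$-local} if it depends only on $(s_k,a_k,\theta_k)_{k\in B}$. For horizon $T$, let $V^t_j$ and $Q^t_j$ be the values at time $t$. They obey~\eqref{eq:BQ} and~\eqref{eq:BV}, with $V^{t+1}_j$ on the right of~\eqref{eq:BQ}.

Suppose that $V^{t+1}_j$ is $U^{t+1}_j$-local, as is true of $V^{T+1}_j=0$. Equation~\eqref{eq:BQ} integrates it against the kernels $\mathcal P_k$ with $k\in U^{t+1}_j$ and adds $r_j$. Hence $Q^t_j$ is $W^t_j$-local, by~\eqref{eq:sets}. Equation~\eqref{eq:BV} integrates $Q^t_j$ against the policies $\pi_{\theta_k}$ with $k\in W^t_j$. Hence $V^t_j$ is $U^t_j$-local, which completes the induction. As $W^t_j\subseteq\I^j_Q(t)$, the finite-horizon claim follows.

The infinite-horizon $Q_j$ is the pointwise limit of the $\I^j_Q$-local functions $Q^0_j$ as $T\to\infty$, so it is $\I^j_Q$-local too. Finally, $Q-\Qh_i$ is the sum of those $Q_j$ for which $i\notin\I^j_Q$.
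\end{proof}

\section{Proof of Theorem~\ref{thm:pg}}\label{app:pg}
\begin{proof}
\textit{Telescoping.} Run the game with parameter $\theta$. The rewards and transition kernels do not depend on the parameter, so~\eqref{eq:BQ} for $\xi$ gives
\[
\E\,r_j(t)=\E\big[Q^\xi_j(s(t),a(t))-\gamma V^\xi_j(s(t+1))\big].
\]
Multiply by $\gamma^t$ and sum over $t$ and $j$. The series converge absolutely by Assumption~\ref{as:reg}(i) and~\eqref{eq:BQ}. Subtracting the result from $J^\xi=\sum_j\E V^\xi_j(s(0))$ gives
\begin{equation}\label{eq:pdl}
J^\xi-J=\sum_j\E_{d^\pi}\big[V^\xi_j(s)-Q^\xi_j(s,a)\big].
\end{equation}

\textit{Cancellation.} Fix $s$. By~\eqref{eq:BV}, the $j$th term is the difference of two averages of $Q^\xi_j(s,\cdot)$. Agent $i$ plays $\pi_\xi$ in the first and $\pi_{\theta_i}$ in the second, and the other agents play $\pi_{-i}$ in both. If $j\notin\GD$, then $Q^\xi_j$ does not involve $a_i$ by Theorem~\ref{thm:loc}, so the two averages are equal. The remaining terms add up to~\eqref{eq:key}.

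\textit{Limit.} By~\eqref{eq:key} and the fundamental theorem of calculus in $\eta$,
\[
J^\xi-J=(\xi-\theta_i)^\intercal\int\!\!\int_0^1\nabla_\eta f\big(\xi,\ \theta_i+u(\xi-\theta_i)\big)\,du\,dm .
\]
The function $\nabla_\eta f$ is continuous in $(\xi,\eta)$ by Assumption~\ref{as:reg}(ii), and dominated by (iii). As $\xi\to\theta_i$, the double integral therefore tends to $\int\nabla_\eta f(\theta_i,\theta_i)\,dm$. Thus $J$ is differentiable in $\theta_i$, with this gradient.

In case (a), the chain rule turns the gradient into $\E_{d^\pi}[\nabla_{\theta_i}\pi_{\theta_i}\nabla_{a_i}\Qh_i]$. In case (b), it equals $\E_{d^\pi}[\Qh_i\nabla_{\theta_i}\ln\pi_{\theta_i}]$, because $\nabla\pi=\pi\nabla\ln\pi$ where $\pi>0$, and $\nabla\pi=0$ where $\pi$ takes its minimum value $0$. Both integrands involve only $(\hat s_i,\hat a_i)$, by Theorem~\ref{thm:loc} and~\eqref{eq:closed}. The law $\hat\pi_i$ of $\hat a_i$ given $s$ involves only $\hat s_i$, again by~\eqref{eq:closed}. Integrating out the other variables gives the stated formulas.
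\end{proof}

The following remark is not used in the proof. It shows that Assumption~\ref{as:reg} can be verified with no prior knowledge of the value functions.

\begin{remark}\label{rem:check}\normalfont
Let $\gamma<1$, let the rewards be bounded, and let $\pi_\eta$ be continuously differentiable in $\eta$. Then Assumption~\ref{as:reg} holds under the following conditions.
\begin{enumerate}[(a)]
\item The rewards and the joint transition density $p(s'\mid s,a)$ are continuously differentiable in $a_i$, and $\nabla_\eta\pi_\eta$, $\nabla_{a_i}r_j$ and $\int\sup_{a_i}\|\nabla_{a_i}p\|\,ds'$ are bounded.
\item The integral $\int\sup_\eta\|\nabla_\eta\pi_\eta(a_i\mid o_i)\|\,da_i$ is bounded in $o_i$.
\end{enumerate}
Indeed, the values are uniformly bounded, and in case (a) so is
\begin{equation}\label{eq:da}
\nabla_{a_i}Q^\xi_j=\nabla_{a_i}r_j+\gamma\int V^\xi_j(s')\,\nabla_{a_i}p(s'\mid s,a)\,ds'.
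\end{equation}
This gives (i) and (iii). It also shows, in both cases, that the average of $Q^\xi_j(s,\cdot)$ under $\pi_\eta\times\pi_{-i}$ is Lipschitz in $\eta$, with a constant $C$ independent of $s$ and $\xi$. The Bellman equations then give
\[
\|V^\xi_j-V^\eta_j\|_\infty\le C\|\xi-\eta\|+\gamma\|V^\xi_j-V^\eta_j\|_\infty .
\]
So $V^\xi_j$ is Lipschitz in $\xi$, and (ii) follows from~\eqref{eq:BQ} and~\eqref{eq:da} by dominated convergence.
\end{remark}

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
\begin{proof}
(a) We have $\E[\g\mid s,a_{-i}]=\nabla_{\theta_i}\int\pi_{\theta_i}\,da_i=0$, and $\bar Q_i$ does not involve $a_i$ by Theorem~\ref{thm:loc}. Hence $\E\g_C-\E\g_Q=\E[\bar Q_i\g]=0$. The difference of the total variances is therefore the difference of the second moments, which are
\[
\E\|\g_C\|^2=\E\big[(Q^2+\sigma^2_Q)\|\g\|^2\big],\qquad
\E\|\g_Q\|^2=\E\big[(\Qh_i^2+\sigma^2_{\Qh})\|\g\|^2\big].
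\]

(b) All the $Q_j$ have the same sign, and $K\subseteq\V\setminus\GD$. Thus $\bar Q_i\Qh_i\ge0$ and $|\bar Q_i|\ge|\sum_{j\in K}Q_j|$. Insert these inequalities and $\|\g\|\ge N_i$ in (a).

(c) Since $i\notin K$, the score does not involve $a_K$. So (a) can be written as
\[
\Delta_i=\E\big[\operatorname{Var}_{a_K}(Q)\,\|\g\|^2\big]+\E\big[(\widetilde Q_i^2-\Qh_i^2)\|\g\|^2\big].
\]
Fix $s$ and the actions outside $K=\{k_1,\dots,k_n\}$, and let $X_l=\E[Q\mid a_{k_1},\dots,a_{k_l}]$ for $0\le l\le n$. The actions are independent, so
\[
X_l-X_{l-1}=\E\big[Q-\E_{a_{k_l}}Q\ \big|\ a_{k_1},\dots,a_{k_l}\big],
\]
which is at most $\epsilon_{k_l}$ in absolute value. These martingale increments are orthogonal and sum to $Q-\widetilde Q_i$. Hence $\operatorname{Var}_{a_K}(Q)\le\sum_{j\in K}\epsilon_j^2$, and $\|\g\|\le M_i$ gives the claim.

(d) Take two uncoupled agents, each with one state, actions $\{0,1\}$ and policy $\pi_{\theta_j}(1)=1/(1+e^{-\theta_j})$, at $\theta=0$. Let the critics be exact, and let the rewards be the constants $r_j=(1-\gamma)c_j$, so that $Q_j=c_j$. For $i=1$ we have $\Qh_1=c_1$, $K=\{2\}$, $\g=a_1-\frac12$, $M_1=N_1=\frac12$ and $\epsilon_2=0$. By (a), the assertion~\eqref{eq:claim} becomes
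\[
\tfrac14c_2^2\ \le\ \tfrac14(c_2^2+2c_1c_2)\ \le\ 0 .
\]
For $(c_1,c_2)=(-1,-1)$ the middle term is $\frac34$, so the upper bound fails. For $(c_1,c_2)=(-1,1)$ it is $-\frac14$, so the lower bound fails and the P-DTDE estimator has the larger variance. In both examples (c) holds with equality.
\end{proof}

\end{document}
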